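\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Prb}{Pr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
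\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\de}{d_{\mathrm{e}}}

\begin{document}

\title{Event Requirements for Certifying Threshold Decisions in Constrained
Rare-Event Logistic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rare-event risk model can be well estimated long before its referral decisions
can be certified. We determine how much of this delay is unavoidable in a
correctly specified logistic model whose coefficient direction lies in an
arbitrary closed set. We assume a signal strength bounded above and below, a known
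nondegenerate sub-Gaussian accrual law, and a known well-conditioned log-concave
target law. A certificate may leave a small fraction \(\eps\) of
referral-relevant patients undecided, and may err on a fraction
\(0\le\delta\le\eps/2\) of the referral mass. We prove a finite-sample minimax
lower bound on the number of events used by any valid sequential rule, expressed
through the local Gaussian width and local entropy of the constraint. One rule
attains it, up to constant factors in the event count and in \(\eps\) that do not
depend on the constraint, the dimension, or the rarity of the outcome. At a fixed
confidence level and standardized threshold, error-free certification takes order
\(\de^2/\eps^2\) events in unrestricted, sparse, and low-rank models of effective
dimension \(\de\). Tolerating errors replaces one factor \(\de\) by
\(\min\{\de,\log(\eps/\delta)\}\). With \(d\) covariates, a lasso constraint of
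fixed radius at least two makes \(O(\log d)\) events sufficient for fixed
\(\eps\) and \(\delta>0\), yet leaves the error-free requirement at order \(d^2\).
\end{abstract}

\section{Introduction}
\label{sec:intro}

When an outcome is rare, a risk model may predict well at a sample size at which
nobody can yet guarantee that its referral decisions are right. Foo and Chang
\cite{foochang} turned this observation into a stopping problem: accrue patients
until a simultaneous guarantee decides all but a small fraction of those who might
be referred. In an infant-mortality cohort their rule had not stopped after
300{,}000 births. They caution that this figure depends on their Bonferroni band.
They prove no rate for the population rule, and they leave sparse models and
growing target sets open. One question underlies all of these points: \emph{how
many events does any valid rule need, and how far can structural knowledge about
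the coefficients reduce that number?}

Several literatures bear on this question. Sequential fixed-precision logistic
regression \cite{changmartinsek}, rare-event asymptotics \cite{wang}, and
sample-size criteria for prediction models \cite{riley} concern estimation. Inner
and outer confidence sets for a level set of a linear or generalized linear model
can be read from a simultaneous band \cite{wan,muller26}, and the optimal average
width of such bands is a classical topic \cite{naiman}. Minimax rates for
selecting a superlevel set with error control are known under smoothness and
monotonicity \cite{reeve,muller25}. In learning theory, error-free prediction with
abstention has been tied to the disagreement coefficient
\cite{elyaniv,gelbhart}. For sparse regression there are lower bounds for
confidence balls and for single linear functionals \cite{nickl,caiguo}, and a
squared sparsity already appears in \cite{caiguo}. For \emph{estimation}, finally,
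there is a theory that covers arbitrary parameter sets, in which local metric
entropy determines the sample size \cite{lecam,birge,neykov}.

We have not found a corresponding theory for certification, and this paper
supplies one. We work in a correctly specified logistic model with sub-Gaussian
accrual covariates and a well-conditioned log-concave target population. For every
closed set of coefficient directions, we give upper and lower bounds on the minimax
number of events that agree up to constant factors in the count and in the
ambiguity tolerance. The bounds are nonasymptotic and uniform in the rarity of the
outcome. They range from the case where errors are almost as acceptable as
abstentions to the case where no error is allowed. Besides the local entropy, they
contain the \emph{square} of a dimension defined by the local Gaussian width. As a
result, exact sparsity helps certification, whereas an \(\ell_1\) constraint can
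help estimation exponentially without changing the order of the error-free
requirement.

Local Gaussian widths are known to govern least squares \cite{chatterjee,pathak}
and universal coding \cite{mourtada}, but they do not in general give the minimax
rate of estimation. Here they bound every rule from below, for the following
reason. The directions consistent with one certificate form a set of small
Gaussian width. If a direction is drawn as the maximizer of a Gaussian linear form
over a wider set, then every narrow set has exponentially small probability, and
the data must make up this deficit. The individual tools are established ones. The
law of the maximizer is familiar from the theory of majorizing measures
\cite{talagrand}, the information inequality is a generalized Fano inequality
\cite{chenbayes}, and our rule localizes the parameter by the multiscale nets of
Le Cam and Birg\'e, in a form close to that of \cite{neykov}. What is new is the
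characterization that they yield.

Section~\ref{sec:method} defines the problem, constructs the rule, and states the
main theorem and its version for finite target sets. Section~\ref{sec:models}
evaluates the bounds for common constraints, and Section~\ref{sec:discussion}
discusses their scope. Appendix~\ref{app:proofs} contains all proofs.

\section{Methodology}
\label{sec:method}

\subsection{Model, decision, and certificate}

Let \(d\ge2\), and let \(\Theta\) be any nonempty closed subset of the unit sphere
of \(\R^d\). Fix signal bounds \(0<b_0<b_1\) and a threshold \(\tau\in(0,1/2]\),
and put \(c_\tau=\logit(\tau)\). Patients \((X_i,Y_i)\) accrue independently, with
\(X_i\sim P\) and
\begin{equation}\label{eq:model}
\Prb_\theta(Y=1\mid X=x)=p_\theta(x)=\expit\{\eta_\theta(x)\},
\qquad \eta_\theta(x)=\gamma+b\,u^\top x .
\end{equation}
The unknown parameter \(\theta=(\gamma,b,u)\) ranges over
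\(\Omega=(-\infty,c_\tau]\times[b_0,b_1]\times\Theta\). Write
\[
\rho=e^\gamma,\qquad t=\frac{c_\tau-\gamma}{b}\ge0,\qquad \lambda=1+t .
\]
We call \(t\) the standardized threshold. The patients who should be referred form
the halfspace
\(\calH_\theta=\{x:p_\theta(x)\ge\tau\}=\{x:u^\top x\ge t\}\). Decisions are made
for a target population \(Q\), which may differ from \(P\).

\begin{assumption}[Covariate laws]
\label{ass:cov}
The laws \(P\) and \(Q\) are known and have mean zero. For some \(\Lambda\ge1\):
\begin{enumerate}
\item \(\E_P XX^\top\succeq\Lambda^{-1}I\), and
\(\E_Pe^{v^\top X}\le e^{\Lambda\|v\|^2/2}\) for all \(v\in\R^d\);
\item \(Q\) has density \(e^{-V}\), with \(V\in C^2\) and
\(\Lambda^{-1}I\preceq\nabla^2V\preceq\Lambda I\).
\end{enumerate}
\end{assumption}

Standard Gaussian covariates satisfy both conditions with \(\Lambda=1\). The
accrual law may be discrete. Throughout, constants such as \(c\) and \(C\) are
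positive and depend only on \((\Lambda,b_0,b_1)\). Unnumbered constants may change
from line to line, and \(x\asymp y\) means \(cy\le x\le Cy\). The prevalence
satisfies \(\Prb_\theta(Y=1)\asymp\rho\) (Lemma~\ref{lem:info}), so \(n\rho\) is
the order of the expected number of events among \(n\) patients.

\begin{definition}[Certificates and valid rules]
\label{def:cert}
A \emph{certificate} is a pair of disjoint Borel sets \(\calC^+\) (refer) and
\(\calC^-\) (do not refer) for which the referral-relevant region
\(\calR=\R^d\setminus\calC^-\) and the undecided region
\(\calU=\calR\setminus\calC^+\) satisfy
\begin{equation}\label{eq:amb}
Q(\calU)\le\eps\,Q(\calR).
\end{equation}
Its wrong decisions form the set
\(\calW_\theta=(\calC^+\setminus\calH_\theta)\cup(\calC^-\cap\calH_\theta)\). It is
\emph{sound} for \(\theta\) if \(Q(\calW_\theta)\le\delta\,Q(\calH_\theta)\).

A \emph{rule} is a possibly randomized stopping time \(T\), together with a
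certificate issued at \(T\) when \(T<\infty\). The certificate is jointly
measurable in the observed data and \(x\). The rule is \emph{valid} if, for every
\(\theta\in\Omega\),
\[
\Prb_\theta\{T<\infty\text{ and the certificate is not sound for }\theta\}\le\alpha .
\]
\end{definition}

Condition \eqref{eq:amb} is the decision-targeted ambiguity criterion of
\cite{foochang}, and \(\delta=0\) corresponds to their demand that all certified
decisions be correct at once. A rule need not be built from a band, and it may
inspect the data after every patient. We define the \emph{event requirement} by
\[
\calE^\star(\gamma,b)=\rho\cdot\min\bigl\{n:\text{some valid rule has }
\Prb_{(\gamma,b,v)}(T\le n)\ge\tfrac12\text{ for all }v\in\Theta\bigr\}.
\]

\subsection{The certification dimension}

Assume \(0\le\delta\le\eps/2\), and let \(k=\lfloor\eps/\delta\rfloor\ge2\), with
\(k=\infty\) when \(\delta=0\). For a standard Gaussian vector \(G\), the Gaussian
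width of a bounded set \(K\) and its \(k\)-point version are
\[
w(K)=\E\sup_{v\in K}v^\top G,\qquad
w_k(K)=\sup\{w(S):S\subseteq K\text{ finite},\ |S|\le k\},
\]
with \(w(\emptyset)=0\). Thus \(w_\infty=w\). Put
\(\Theta(u,r)=\{v\in\Theta:\|v-u\|\le r\}\).

\begin{definition}[Certification radius and dimension]
For \(u\in\Theta\) and \(a>0\),
\[
r_u(a)=\sup\bigl\{r\in(0,a]:w_k\{\Theta(u,r)\}\le a\bigr\},
\qquad D_u(a)=\frac{a^2}{r_u(a)^2}.
\]
\end{definition}

The radius \(r_u(a)\) says how closely \(u\) must be located before any \(k\) of
the remaining candidates agree to within order \(a\) on a typical patient. Since
\(w_k\{\Theta(u,r)\}\le r\sqrt{\min(d,2\log k)}\),
\begin{equation}\label{eq:Drange}
1\le D_u(a)\le\min(d,2\log k).
\end{equation}

A set is \(\sigma\)-separated if its distinct points are at least \(\sigma\) apart.
The local entropy \(H_u(r)\) is the logarithm of the largest size of a
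\(\kappa r\)-separated subset of \(\Theta(u,r)\), where the constant
\(\kappa\le1/10\) is fixed in the proof. Our measure of complexity is
\begin{equation}\label{eq:M}
\calM_\theta(a)=
\frac{D_u(a)^2+\{D_u(a)+\lambda^2\}\log(1/\alpha)}{a^2}
+\sup_{r\ge r_u(a)}\frac{H_u(r)}{r^2}.
\end{equation}

\subsection{Constructing the rule}

Algorithm~\ref{alg:main} first estimates the rarity. It then localizes the
parameter until the remaining directions have small width. Finally it corrects the
position of the decision boundary by one scoring step. The three stages use
disjoint patients.

Let \(\dist(\theta,\theta')=\max(|\gamma-\gamma'|,|b-b'|,\|u-u'\|)\), with closed
balls \(B(\theta,r)\). Write \(\wt x=(1,x^\top)^\top\) and
\(J_\theta=\E_P[p_\theta(X)\{1-p_\theta(X)\}\wt X\wt X^\top]\). The constants
\(L_0,\kappa,A_1,A_2,A_3,c_0\) are chosen, in this order, in
Appendix~\ref{app:proofs}.

\begin{algorithm}[tbp]
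\caption{Sequential certification by local width}
\label{alg:main}
\begin{algorithmic}[1]
\Require Constraint \(\Theta\); laws \(P,Q\); threshold \(\tau\); tolerances
\((\eps,\delta,\alpha)\).
\Statex \textit{Stage 1: rarity.}
\State Accrue until \(\lceil A_1\log(1/\alpha)\rceil\) events have occurred. Let
\(\wh\rho\) be the observed event fraction.
\State Put \(\wh\lambda=1+(c_\tau-\log\wh\rho)_+\), \(\wh a=c_0\eps/\wh\lambda\),
and \(\Gamma=\{\gamma'\le c_\tau:|\gamma'-\log\wh\rho|\le L_0\}\). If
\(\Gamma=\emptyset\), never stop.
\Statex \textit{Stage 2: localization.}
\State Let \(r_j=2^{-j}\max(2L_0,b_1)\) and
\(\alpha_j=(\alpha/12)\min(r_j/\wh a,\wh a/r_j)\). Let \(\calG_j\) be the product
of maximal \(5\kappa r_j\)-separated subsets of \(\Gamma\), \([b_0,b_1]\), and
\(\Theta\). Choose any \(\wh\theta_0\in\calG_0\) and set \(j=0\).
\While{\(r_j>\wh a\) or \(w_k\{\Theta(\wh u_j,r_j)\}>\wh a\)}
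\State Enlarge the Stage 2 sample, if necessary, until its size is at least
\[
n_j=A_1\bigl\{\log|\calG_j\cap B(\wh\theta_j,4r_j)|+\log(1/\alpha_j)\bigr\}
\big/(\wh\rho\,r_j^2).
\]
\State Let \(\wh\theta_{j+1}\) maximize its likelihood over
\(\calG_j\cap B(\wh\theta_j,2r_j)\). Increase \(j\) by one.
\EndWhile
\State Put \(\wh\theta=(\wh\gamma,\wh b,\wh u)=\wh\theta_j\), \(\wh r=r_j\),
\(\wh t=(c_\tau-\wh\gamma)/\wh b\), and \(x_0=\E_Q(X\mid\wh u^\top X=\wh t\,)\).
\Statex \textit{Stage 3: boundary correction.}
\State Accrue \(\lceil A_1\log(1/\alpha)\rceil\) blocks of
\(\lceil\wh\lambda^2/(\wh\rho\,\wh a^2)\rceil\) patients. Let \(\bar\psi\) be a
median of the block means of
\(\psi=\wt x_0^\top J_{\wh\theta}^{-1}\wt X\{Y-p_{\wh\theta}(X)\}\). Put
\(z_0=\wh t-\bar\psi/\wh b\).
\Statex \textit{Certificate.}
\State If \(k=\infty\), let \(S=\Theta(\wh u,\wh r)\). Otherwise let \(S\ni\wh u\)
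be a maximal \((A_2\wh a/\sqrt{\log k})\)-separated subset of
\(\Theta(\wh u,\wh r)\).
\State Put \(h(x)=\max\{A_3\wh a,\ 4\sup_{v\in S}|(v-\wh u)^\top(x-x_0)|\}\) and
\(\calC^\pm=\{x:\pm(\wh u^\top x-z_0)>h(x)\}\).
\State Stop and \Return \((\calC^+,\calC^-)\) if \eqref{eq:amb} holds. Otherwise
never stop.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical properties}

\subsubsection{The event requirement under an arbitrary constraint}

\begin{theorem}[Events needed for certification]
\label{thm:main}
Under model \eqref{eq:model} and Assumption~\ref{ass:cov}, there are constants
\(\kappa,\eps_0,A,C\), depending only on \((\Lambda,b_0,b_1)\), such that the
following hold for all \(d\), \(\Theta\), and \(\tau\), and all
\(0<\alpha\le1/10\), \(0<\eps\le\eps_0\), and \(0\le\delta\le\eps/2\).
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:main} is valid. For every \(\theta\in\Omega\), with
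probability at least \(1-\alpha\), it issues a sound certificate at a time \(T\)
satisfying
\[
\rho\,T\le C\,\calM_\theta\{\eps/(A\lambda)\}.
\]
If \(\delta=0\), then \(\calW_\theta\) is empty on this event.
\item[(b)] Let \(\theta=(\gamma,b,u)\in\Omega\). If a valid rule has
\(\Prb_{(\gamma,b,v)}(T\le n)\ge1/2\) for every \(v\in\Theta\), then
\[
n\rho\ge C^{-1}\calM_\theta(A\eps/\lambda).
\]
If this hypothesis holds only for \(v\in\Theta(u,R)\), where
\(R\ge2r_u(A\eps/\lambda)\), the conclusion holds with the supremum in
\eqref{eq:M} restricted to \(r\le R\).
\end{enumerate}
Consequently,
\begin{equation}\label{eq:minimax}
C^{-1}\sup_{u\in\Theta}\calM_{(\gamma,b,u)}\Bigl(\frac{A\eps}{\lambda}\Bigr)
\ \le\ \calE^\star(\gamma,b)\ \le\
C\sup_{u\in\Theta}\calM_{(\gamma,b,u)}\Bigl(\frac{\eps}{A\lambda}\Bigr).
\end{equation}
\end{theorem}

\begin{remark}[Interpretation of the rate]
The supremum in \eqref{eq:M} is the classical local-entropy cost of estimating
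\(u\) to accuracy \(r_u(a)\). When \(\delta=\eps/2\), \eqref{eq:Drange} gives
\(r_u(a)\asymp a\), which is the accuracy needed for ordinary classification. As
\(\delta\) decreases, the required accuracy becomes finer by the factor
\(\sqrt{D_u(a)}\). The term in \(\lambda^2\) is the cost of locating the boundary
along \(u\). Rarity affects the event count only through \(\lambda\), which grows
like \(\log(1/\rho)\) when \(\tau\) is fixed.
\end{remark}

\begin{remark}[Scope of the lower bound]
By Markov's inequality, part (b) also bounds the worst-case expected stopping time.
It covers valid rules that impose further requirements, such as the interval-width
criterion of \cite{foochang}, and rules that generate synthetic data. It is a
minimax statement over a neighborhood, and does not exclude a rule that stops
sooner at one favored direction.
\end{remark}

\begin{remark}[Unknown accrual law]
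The rule uses \(P\) only in Stage 3. If \(P\) is unknown but \(\Lambda\) is known,
omit that stage, set \(z_0=\wh t\), and run Stage 2 with \(\wh a/\wh\lambda\) in
place of \(\wh a\). Part (a) then holds with \(\eps/(A\lambda^2)\) in place of
\(\eps/(A\lambda)\); see the sentence after \eqref{eq:boundary}. For bounded \(t\)
this changes only constants.
\end{remark}

\subsubsection{Finite target sets}

The target in \cite{foochang} is a finite list of profiles. If the list is a
sufficiently large random sample, its size plays the role of \(k\).

\begin{proposition}[Growing target sets]
\label{prop:finite}
In the setting of Theorem~\ref{thm:main}, let the target consist of \(M\)
independent draws from \(Q\), independent of the accruing patients and visible to
the rule. In Definition~\ref{def:cert}, replace \(Q\) by their empirical
distribution, take \(\delta=0\), and let all probabilities include the draw of the
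target. Put \(q=\inf_{v\in\Theta}Q(v^\top X\ge t)\). After a change of constants:
\begin{enumerate}
\item[(a)] some valid rule satisfies the stopping-time bound of
Theorem~\ref{thm:main}(a), with \(k=\lfloor2M/\alpha\rfloor\), at every \(\theta\)
for which \(M\eps q\ge C\log(1/\alpha)\);
\item[(b)] Theorem~\ref{thm:main}(b) holds with any integer \(k\ge2\) for which
\(M\eps q\ge Ckd\log(2M)\).
\end{enumerate}
In particular, both bounds hold with \(\log k\asymp\log M\) when
\(M\ge\{C'd/(\alpha\eps q)\}^3\) for a constant \(C'\).
\end{proposition}

\section{Consequences for regularized models}
\label{sec:models}

The corollaries below assume the setting of Theorem~\ref{thm:main}, with
\(\eps_0\) reduced by a constant factor if necessary.

\subsection{Shape constraints: a square law}

\begin{corollary}[Convex cones]
\label{cor:cone}
If \(\Theta\) is the set of unit vectors of a closed convex cone and \(\delta=0\),
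then for every \(\theta\in\Omega\) and \(a>0\),
\[
\calM_\theta(a)\asymp\frac{D_u(a)^2+\{D_u(a)+\lambda^2\}\log(1/\alpha)}{a^2}.
\]
\end{corollary}

This covers linear restrictions, known signs, and ordered effects. It also shows
what sequential stopping can gain. Suppose that the coefficients are known to be
nondecreasing and that the true \(u\) takes only \(s\) distinct values. The tangent
cone at \(u\) has statistical dimension at most \(s\log(ed/s)\) \cite{bellec}, so
\(D_u(a)\le s\log(ed/s)\). For fixed \((\alpha,t)\), Algorithm~\ref{alg:main} then
stops, with probability at least \(1-\alpha\), at a time with
\(\rho T=O\{s^2\log^2(ed/s)/\eps^2\}\). It does not know \(s\), and it is valid over
the whole cone.

\subsection{Sparse and low-rank models: how many events per variable?}

\begin{corollary}[Models with an effective dimension]
\label{cor:sparse}
Let \(\Theta\) be one of the following sets:
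\begin{enumerate}
\item the whole sphere, with \(\de=d\);
\item the unit vectors with at most \(s\) nonzero entries, \(2\le s\le d\), with
\(\de=s\log(ed/s)\);
\item the \(d_1\times d_2\) matrices of unit Frobenius norm and rank at most \(s\),
\(2\le s\le\min(d_1,d_2)\), with \(\de=s(d_1+d_2)\).
\end{enumerate}
Then, with \(\log(\eps/0)=\infty\),
\[
\calE^\star(\gamma,b)\asymp\frac{\lambda^2}{\eps^2}
\left[\min\Bigl(\de,\log\frac{\eps}{\delta}\Bigr)
\Bigl(\de+\log\frac1\alpha\Bigr)+\lambda^2\log\frac1\alpha\right].
\]
\end{corollary}

No fixed number of events per effective variable therefore suffices for error-free
certification. That number must itself grow linearly in \(\de\). For the whole
sphere, \(d^2\) is the order suggested by a Scheff\'e band, and the corollary shows
that no valid sequential rule improves on it. For the large finite targets at the
end of Proposition~\ref{prop:finite}, the same formula holds with \(\log M\) in
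place of \(\log(\eps/\delta)\). In that range, the factor \(\log M\) paid by a
Bonferroni adjustment is unavoidable until it reaches order \(\de\).

\subsection{The lasso constraint: does regularization help?}

\begin{corollary}[An exponential gap]
\label{cor:lasso}
Let \(\Theta=\{u:\|u\|=1,\ \|u\|_1\le R\}\), with \(R\ge2\). If \(\delta>0\), then
\[
\calE^\star(\gamma,b)\le C\left[
\frac{R^2\lambda^4\log(2d)\log^2k}{\eps^4}
+\frac{\lambda^2(\log k+\lambda^2)\log(1/\alpha)}{\eps^2}\right].
\]
If \(\delta=0\), the order is the same as with no constraint:
\[
\calE^\star(\gamma,b)\asymp
\frac{\lambda^2}{\eps^2}\bigl\{d^2+(d+\lambda^2)\log(1/\alpha)\bigr\}.
\]
\end{corollary}

The constraint permits many very small coefficients. Together they change the
decisions for very few patients, so they do little harm to prediction. An
error-free certificate, however, must allow for every sign pattern that the data
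have not excluded, and different patterns affect different patients.

\section{Discussion}
\label{sec:discussion}

Foo and Chang \cite{foochang} argued that regularization cannot take the place of
real event information. Under Assumption~\ref{ass:cov}, Theorem~\ref{thm:main} says
when this is so. Estimation depends on the local entropy of a constraint, while
certification also depends on its local Gaussian width. Exact sparsity and low rank
reduce both quantities. The lasso constraint reduces the entropy at the scale
relevant to estimation, but leaves the width unchanged at the scale relevant to
error-free certification. The theorem also gives the price of a weaker guarantee:
any positive error allowance caps the certification dimension at
\(2\log(\eps/\delta)\).

The results have several limits. They are conditional on the logistic model. The
constants are not sharp and the target law excludes discrete covariates, so we
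obtain no numerical cohort size for the infant-mortality data of \cite{foochang}.
For a general \(\Theta\), the two sides of \eqref{eq:minimax} are evaluated at
tolerances that differ by a constant factor, although this has no effect on the
orders in Corollaries~\ref{cor:sparse} and~\ref{cor:lasso}.
Algorithm~\ref{alg:main} searches over nets and is not claimed to be
computationally efficient. Sharp constants, efficient rules, and discrete target
populations remain to be studied.

\appendix
\numberwithin{equation}{section}

\section{Proofs}
\label{app:proofs}

\subsection{Standard facts}

We use three facts about Gaussian vectors \cite{vershynin,massart}. An
\(\ell\)-Lipschitz function of \(G\) exceeds its mean by \(s>0\) with probability at
most \(e^{-s^2/(2\ell^2)}\). Orthogonal projection does not increase \(w\). A finite
\(\sigma\)-separated set satisfies Sudakov's inequality
\(w(S)\ge c\sigma\sqrt{\log|S|}\).

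Call a law on an affine subspace \emph{regular} if its negative log-density there
has Hessian between \(\Lambda^{-1}I\) and \(\Lambda I\). If \(X\) is regular and
\(g\) is \(\ell\)-Lipschitz, the Bakry--\'Emery criterion \cite{bgl} gives
\begin{equation}\label{eq:conc}
\Var g(X)\le\Lambda\ell^2,\qquad
\Prb\{g(X)-\E g(X)\ge s\}\le e^{-s^2/(2\Lambda\ell^2)} .
\end{equation}
For every seminorm \(N\), with \(G\) standard Gaussian on the parallel linear
subspace,
\begin{equation}\label{eq:compare}
\Lambda^{-1/2}\E N(G)\le\E N(X-\E X)\le\Lambda^{1/2}\E N(G).
\end{equation}

The upper bound in \eqref{eq:compare} is a case of Harg\'e's inequality
\cite{harge}. Both bounds follow from a standard comparison argument
\cite{hajek}, which we recall. By Caffarelli's contraction theorem
\cite{caffarelli,chewi}, the Brenier map \(\mathsf T\) from \(G\) to \(X\) and its
inverse are \(\sqrt\Lambda\)-Lipschitz. Its Jacobian is therefore almost everywhere
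symmetric, with spectrum in \([\Lambda^{-1/2},\Lambda^{1/2}]\). For a Brownian
motion \(\mathsf B\), the Clark--Ocone formula gives
\(\mathsf T(\mathsf B_1)-\E X=\mathsf M_1\), where
\(d\mathsf M_s=\mathsf A_s\,d\mathsf B_s\), \(\mathsf M_0=0\), and
\(\mathsf A_s=\E\{\nabla\mathsf T(\mathsf B_1)\mid\mathsf B_s\}\) obeys the same
spectral bounds. The function \(\varphi_s(x)=\E N(x+\sigma\sqrt{1-s}\,G)\) is
convex, and It\^o's formula yields
\[
\E N(\mathsf M_1)-\sigma\E N(G)
=\tfrac12\E\int_0^1\tr\{(\mathsf A_s^2-\sigma^2I)\nabla^2\varphi_s(\mathsf M_s)\}\,ds .
\]
Taking \(\sigma=\Lambda^{\pm1/2}\) proves \eqref{eq:compare}.

Finally, \(r_u(a)\) is nondecreasing in \(a\), while \(D_u(a)/a^2=r_u(a)^{-2}\) and
\(D_u(a)^2/a^2=a^2r_u(a)^{-4}\). Hence
\begin{equation}\label{eq:scale}
\calM_\theta(La)\le L^2\calM_\theta(a)\qquad(L\ge1).
\end{equation}
It follows that the two parts of Theorem~\ref{thm:main} may be proved with
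different values of \(A\), and the larger value then used in both.

\subsection{Rare-event information}

Let \(\chi^2(\theta\|\theta')\) and \(\Aff(\theta,\theta')\) be the chi-square
divergence and the Hellinger affinity for one patient.

\begin{lemma}
\label{lem:info}
There is a constant \(L_0\ge2\) with
\(|\log\Prb_\theta(Y=1)-\gamma|\le L_0-\log3\) for all \(\theta\in\Omega\).
Moreover \(J_\theta\succeq c\rho I\). If \(\theta,\theta'\in\Omega\) and
\(|\gamma-\gamma'|\le2L_0\), then
\[
\KL(\theta\|\theta')\le\chi^2(\theta\|\theta')\le C\rho\dist(\theta,\theta')^2,
\qquad
1-\Aff(\theta,\theta')\ge c\rho\dist(\theta,\theta')^2 .
\]
\end{lemma}

\begin{proof}
Put \(F=b_1(|u^\top X|+|u'^\top X|)\) and \(L=|\gamma-\gamma'|\). For every real
\(\eta\) we have \(e^{-|\eta|}/4\le\expit'(\eta)\le\expit(\eta)\le e^\eta\) and
\(|\expit''(\eta)|\le\expit'(\eta)\). Since \(\gamma\le0\), every \(\eta\) between
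\(\eta_\theta(X)\) and \(\eta_{\theta'}(X)\) satisfies
\begin{equation}\label{eq:envelope}
\tfrac14\rho\,e^{-L-F}\le\expit'(\eta)\le\expit(\eta)\le\rho\,e^{L+F}.
\end{equation}
Let \(\zeta=y^\top\wt X\), with \(y\in\R^{d+1}\). Assumption~\ref{ass:cov} gives
\(\E\zeta^2\ge\|y\|^2/\Lambda\). For each fixed \(j\) it also gives
\(\E|\zeta|^j\le C\|y\|^j\) and \(\E e^{jF}\le C\). By Cauchy--Schwarz,
\(\E(\zeta^2e^{3F})\le C\|y\|^2\), and then
\[
\E(\zeta^2e^{-3F})\ge\frac{(\E\zeta^2)^2}{\E(\zeta^2e^{3F})}\ge c\|y\|^2 .
\]
Taking \(\theta'=\theta\) in \eqref{eq:envelope} now proves the first two claims.

For the others, take \(y=(\gamma-\gamma',bu-b'u')\), so that
\(\zeta=\eta_\theta(X)-\eta_{\theta'}(X)\). We have
\(\|y\|\asymp\dist(\theta,\theta')\), because
\(\|bu-b'u'\|^2=(b-b')^2+bb'\|u-u'\|^2\). The mean value theorem and
\eqref{eq:envelope} give
\[
\chi^2=\E\frac{(p_\theta-p_{\theta'})^2}{p_{\theta'}(1-p_{\theta'})}
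\le C\rho\E(\zeta^2e^{3F}),\qquad
1-\Aff\ge\E\frac{(p_\theta-p_{\theta'})^2}{4(p_\theta+p_{\theta'})}
\ge c\rho\E(\zeta^2e^{-3F}).\qedhere
\]
\end{proof}

\subsection{Geometry of the decision boundary}

In this subsection \(X\sim Q\). Fix a unit vector \(\mathbf e\), and let
\(Z=\mathbf e^\top X\) have density \(f\). Let \(Q_z\) be the conditional law of
\(X\) given \(Z=z\), with expectation \(\E_z\) and mean \(\mu(z)\). Each \(Q_z\) is
regular. Let \(\Pi\) be the orthogonal projection onto \(\mathbf e^\perp\), and put
\(\xi=\mathbf e^\top\nabla V(X)\).

\begin{lemma}[Slices]
\label{lem:slice}
The map \(\mu\) is \(C\)-Lipschitz. For \(z\ge-1\), with \(\lambda_z=1+|z|\),
\[
\|\mu(z)\|\le C\lambda_z,\qquad \E_z\xi^2\le C\lambda_z^2,\qquad
Q(Z\ge z)\asymp f(z)/\lambda_z .
\]
Also \(f(z+s)\le f(z)e^{C\lambda_z|s|}\) for all \(s\), and \(f(z+s)\ge cf(z)\) for
\(|s|\le1/\lambda_z\).
\end{lemma}

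\begin{proof}
Write \(f=e^{-W}\). Differentiation under the integral gives
\[
W'(z)=\E_z\xi,\qquad
W''(z)=\E_z(\mathbf e^\top\nabla^2V\mathbf e)-\Var_z\xi,\qquad
\mu'(z)=\mathbf e-\Cov_z(X,\xi).
\]
Thus \(W''\le\Lambda\). Marginals of log-concave functions are log-concave, and
\(V(x)-(\mathbf e^\top x)^2/(2\Lambda)\) is convex, so \(W''\ge1/\Lambda\). By
\eqref{eq:conc}, \(\Var_z\xi\le\Lambda^3\) and \(\|\mu'\|\le1+\Lambda^2\).

Since \(\E W'(Z)=0\), \(\E\mu(Z)=0\), and \(\E|Z|\le\sqrt\Lambda\), both
\(|W'(0)|\) and \(\|\mu(0)\|\) are at most \(C\). This proves the first two
displayed bounds. It also gives \(|W'(z)|\le C\lambda_z\) and
\(W'(z)\ge z/\Lambda-C\). The bounds on \(f(z+s)\) follow from
\[
W'(z)s+s^2/(2\Lambda)\le W(z+s)-W(z)\le W'(z)s+\Lambda s^2/2 .
\]
Inserting these inequalities in
\(Q(Z\ge z)/f(z)=\int_0^\infty e^{W(z)-W(z+s)}ds\) proves the third displayed
bound.
\end{proof}

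\begin{lemma}[Disagreement controls width]
\label{lem:width}
Let \(t\ge0\) and \(\lambda=1+t\). Let \(S\ni\mathbf e\) be a finite set of unit
vectors, and let \(\calD\) be the set of points lying in some but not all of the
halfspaces \(\{v^\top x\ge t\}\), \(v\in S\). If
\(Q(\calD)\le13\eps\,Q(Z\ge t)\) and \(\eps\) is below a constant, then
\(w(S)\le C_1\eps/\lambda\).
\end{lemma}

\begin{proof}
Integrating along lines in the direction \(\mathbf e\),
\[
Q(\calD)=f(t)\,\E_t\int\mathbf 1\{X+s\mathbf e\in\calD\}\,
e^{V(X)-V(X+s\mathbf e)}\,ds .
\]
For \(|s|\le1/\lambda\) the exponent is at least \(-|\xi|/\lambda-\Lambda/2\).
Suppose that, with \(Q_t\)-probability at least a constant, the set
\(\{s:X+s\mathbf e\in\calD\}\) contains \((0,\ell)\) or \((-\ell,0)\). Chebyshev's
inequality for \(\xi\) then gives \(Q(\calD)\ge cf(t)\min(\ell,1/\lambda)\). The
hypothesis and Lemma~\ref{lem:slice} give \(Q(\calD)\le C\eps f(t)/\lambda\). For
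small \(\eps\), any such \(\ell\) must therefore satisfy
\begin{equation}\label{eq:ell}
\ell\le C\eps/\lambda .
\end{equation}

First suppose that some \(v\in S\) has \(v^\top\mathbf e\le0\), and let
\(\mathbf e^\top x=t\). If \(v^\top x\ge t\), then \(x+s\mathbf e\in\calD\) for all
\(s<0\). If \(v^\top x<t\), the same is true for all \(s>0\). This contradicts
\eqref{eq:ell}. Hence \(v^\top\mathbf e>0\) for all \(v\in S\).

Define the seminorm \(g(x)=\max_{v\in S}|(v-\mathbf e)^\top x|\). Put
\(\bar g=\E_tg(X)\) and \(\sigma=\max_{v\in S}\|\Pi v\|\). By \eqref{eq:compare} and
Jensen's inequality,
\[
\Lambda^{-1/2}\E\max_{v\in S}|(\Pi v)^\top G|\le\E_tg\{X-\mu(t)\}\le2\bar g .
\]
Thus \(w(\Pi S)\le C\bar g\) and \(\sigma\le C\bar g\). On the hyperplane
\(\mathbf e^\top x=t\) the function \(g\) is \(\sigma\)-Lipschitz, so
\(\E_tg^2\le C\bar g^2\) by \eqref{eq:conc}. The Paley--Zygmund inequality gives
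\(Q_t(g\ge\bar g/2)\ge c\).

On that hyperplane, some \(v\in S\) has \(v^\top x-t=\pm g(x)\). With the plus sign,
\(x+s\mathbf e\in\calD\) for \(-g(x)<s<0\). With the minus sign, this holds for
\(0<s<g(x)\). So \eqref{eq:ell} applies with \(\ell=\bar g/2\). Finally,
\(0\le1-v^\top\mathbf e\le1-(v^\top\mathbf e)^2=\|\Pi v\|^2\le\sigma\). Therefore
\(w(S)=w(S-\mathbf e)\le w(\Pi S)+\sigma\le C\bar g\le C_1\eps/\lambda\).
\end{proof}

\begin{lemma}[Width controls disagreement]
\label{lem:slab}
There are constants \(c_2\) and \(C_2\ge1\) with the following property. Let
\(z_0\ge-1\), \(\|x_0-\mu(z_0)\|\le1\), and \(0<\sigma\le c_2/(1+|z_0|)\). Let \(N\)
be a seminorm with \(N(y)\le\sigma\|y\|\), and let
\(s_0\ge C_2\{\sigma+\E N(G)\}\). Then
\[
Q\bigl\{|Z-z_0|\ge s_0,\ N(X-x_0)\ge|Z-z_0|/4\bigr\}
\le Cf(z_0)\,\sigma\,e^{-cs_0^2/\sigma^2}.
\]
\end{lemma}

\begin{proof}
Let \(|s|\ge s_0\). For \(C_2\) large and \(c_2\) small, \eqref{eq:compare} and
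Lemma~\ref{lem:slice} give
\[
\E_{z_0+s}N(X-x_0)\le\sqrt\Lambda\,\E N(G)+\sigma(1+C|s|)\le|s|/8 .
\]
By \eqref{eq:conc}, the event has conditional probability at most
\(\exp\{-s^2/(128\Lambda\sigma^2)\}\) given \(Z=z_0+s\). Since \(|s|\ge\sigma\),
Lemma~\ref{lem:slice} also gives \(f(z_0+s)\le f(z_0)\exp(Cc_2s^2/\sigma^2)\).
Choose \(c_2\) so that \(Cc_2\le1/(256\Lambda)\), and integrate over
\(|s|\ge s_0\).
\end{proof}

\subsection{The lower bound}

We prove Theorem~\ref{thm:main}(b). Suppose that one certificate is sound for
finitely many parameters \(\theta_1,\ldots,\theta_m\), with \(m\le k\), and let
\(\calD=\bigcup_i\calH_{\theta_i}\setminus\bigcap_i\calH_{\theta_i}\). For each
\(i\),
\[
(1-\delta)Q(\calH_{\theta_i})\le Q(\calR),\qquad
(1-\eps)Q(\calR)\le Q(\calC^+)\le(1+\delta)Q(\calH_{\theta_i}).
\]
For \(\eps\le1/4\), the masses \(Q(\calR)\) and \(Q(\calH_{\theta_i})\) are thus
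within a factor two of each other. Also
\(\calD\subseteq\calU\cup\bigcup_i\calW_{\theta_i}\) and \(m\delta\le\eps\), so
\(Q(\calD)\le3\eps Q(\calR)\). In particular,
\begin{equation}\label{eq:key}
Q(\calD)\le13\eps\,Q(\calH_{\theta_1}).
\end{equation}
This is the only property of sound certificates that we use. The slack in its
constant is needed for Proposition~\ref{prop:finite}.

Fix \(\theta=(\gamma,b,u)\), and write \(\Prb_v=\Prb_{(\gamma,b,v)}\). On
\(\{T\le n\}\), let \(K\) be the set of \(v\in\Theta\) such that the issued
certificate is sound for \((\gamma,b,v)\). On \(\{T>n\}\), put \(K=\emptyset\). By
\eqref{eq:key} and Lemma~\ref{lem:width},
\begin{equation}\label{eq:narrow}
w_k(K)\le C_1\eps/\lambda
\end{equation}
for every outcome. For each \(v\) covered by the hypothesis of part (b), validity
gives \(\Prb_v(v\in K)\ge1/2-\alpha\ge2/5\).

All events below depend only on the first \(n\) patients and on auxiliary
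randomization. If an event has probability at least \(1/3\) under a law
\(\mathbb A\), and at most \(\beta\le1/10\) under a law \(\mathbb B\), then data
processing gives
\begin{equation}\label{eq:fano}
\KL(\mathbb A\|\mathbb B)\ge\tfrac13\log(1/\beta)-0.64\ge\tfrac1{20}\log(1/\beta).
\end{equation}
Put \(a=A\eps/\lambda\), \(r_*=r_u(a)\), and \(D=D_u(a)\), where
\(A\ge\max(1,2C_1)\) is fixed in Step 3.

\paragraph{Step 1: the position of the boundary.}
Let \(s=A'\eps/\lambda\), with \(A'\) a large constant. If \(t\le1\), take
\(\theta'=(\gamma-bs,b,u)\). If \(t>1\), take \(\theta'=(\gamma,bt/(t\pm s),u)\),
with the sign chosen to keep the slope in \([b_0,b_1]\). This is possible when
\(\eps_0\) is small. In both cases the standardized threshold moves by \(s\), and
\(\dist(\theta,\theta')\le Cs/\lambda\).

By Lemma~\ref{lem:slice} with \(\mathbf e=u\), the two referral regions differ on a
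set of mass at least \(cf(t)s\ge cA'\eps Q(\calH_\theta)\), provided that
\(A'\eps_0\le1\). For large \(A'\), \eqref{eq:key} shows that no certificate is sound
for both parameters. Hence \(\Prb_{\theta'}(u\in K)\le\alpha\), whereas
\(\Prb_\theta(u\in K)\ge2/5\). Lemma~\ref{lem:info} and \eqref{eq:fano} give
\(Cn\rho s^2/\lambda^2\ge\log(1/\alpha)\). Thus
\begin{equation}\label{eq:step1}
n\rho\ge c\lambda^2\log(1/\alpha)/a^2 .
\end{equation}

\paragraph{Step 2: the width.}
We show that
\begin{equation}\label{eq:step2}
n\rho\ge c\{D^2+D\log(1/\alpha)\}/a^2 .
\end{equation}
For \(D<400\) this follows from \eqref{eq:step1}, so let \(D\ge400\). Then
\(r_*<2r_*\le a\). By the definition of \(r_*\), there is a finite set
\(S\subseteq\Theta(u,2r_*)\) with \(|S|\le k\) and \(w(S)>a\). Let \(\pi\) be the law
of the maximizer of \(v^\top G\) over \(S\).

For nonempty \(S'\subseteq S\), the variable \(F_{S'}=\max_{v\in S'}(v-u)^\top G\)
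has mean \(w(S')\) and is \(2r_*\)-Lipschitz in \(G\). If the maximizer over \(S\)
lies in \(S'\), then \(F_{S'}=F_S\). Consequently, whenever \(w(S')\le a/2\),
\[
\pi(S')\le\Prb(F_S\le3a/4)+\Prb(F_{S'}\ge3a/4)
\le2e^{-D/128}=:\beta\le\tfrac1{10}.
\]
By \eqref{eq:narrow}, \(\pi(K)=\pi(S\cap K)\le\beta\) for every outcome.

Draw \(v^\star\sim\pi\). Under \(\mathbb A\), let the data follow
\(\Prb_{v^\star}\). Under \(\mathbb B\), let them follow \(\Prb_u\), independently of
\(v^\star\). By Lemma~\ref{lem:info}, both \(\KL(\mathbb A\|\mathbb B)\) and
\(\KL(\mathbb B\|\mathbb A)\) are at most \(Cn\rho r_*^2\). Moreover,
\begin{align*}
\mathbb A(v^\star\in K)&\ge\tfrac25, & \mathbb B(v^\star\in K)&\le\beta,\\
\mathbb B(T\le n,\ v^\star\notin K)&\ge\tfrac25, &
\mathbb A(T\le n,\ v^\star\notin K)&\le\alpha .
\end{align*}
Apply \eqref{eq:fano} to each line, and note that \(\log(1/\beta)\ge D/256\). This
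gives \(Cn\rho r_*^2\ge D+\log(1/\alpha)\). Since \(r_*^2=a^2/D\), we obtain
\eqref{eq:step2}.

\paragraph{Step 3: the entropy.}
Fix \(r\ge r_*\), and let \(S\subseteq\Theta(u,r)\) be \(\kappa r\)-separated with
\(\log|S|=H:=H_u(r)\). If \(H\le4D\), then \(H/r^2\le4D^2/a^2\), which is covered by
\eqref{eq:step2}. Suppose that \(H>4D\).

When \(S\cap K\) is nonempty, put \(m=\min(|S\cap K|,k)\). Sudakov's inequality and
\eqref{eq:narrow} give \(c\kappa r\sqrt{\log m}\le C_1a/A\). For a sufficiently large
constant \(A\), this implies \(\log m\le a^2/(4r^2)\le D/4\). By \eqref{eq:Drange},
\(m<k\), and hence \(|S\cap K|\le e^{D/4}\). The uniform distribution \(\pi\) on
\(S\) therefore satisfies \(\pi(K)\le e^{-15H/16}\le1/10\). The first comparison of
Step 2, with this prior, gives \(Cn\rho r^2\ge H\).

The three steps bound every term of \(\calM_\theta(a)\). Steps 1 and 2 use the
stopping hypothesis only on \(\Theta(u,2r_*)\), and Step 3 uses it in addition only
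on \(\Theta(u,r)\). This proves both statements of part (b).\hfill\(\square\)

\subsection{The upper bound}

We prove Theorem~\ref{thm:main}(a). Fix \(\theta\in\Omega\). We show that each
stage succeeds with conditional probability at least \(1-\alpha/3\), and that
success of all three yields a sound certificate within the stated time. Validity
then follows. Since \(\wh\rho\) takes countably many values, all nets can be fixed
in advance. Until \(c_0\le1\) is chosen, no constant depends on it.

\paragraph{Stage 1.}
For large \(A_1\), binomial Chernoff bounds show that
\(\wh\rho/\Prb_\theta(Y=1)\in[1/3,3]\) with probability at least \(1-\alpha/3\). We
condition on such an outcome. By Lemma~\ref{lem:info}, \(\gamma\in\Gamma\). Every
parameter \(\theta'\) with \(\gamma'\in\Gamma\) has \(\rho'\asymp\wh\rho\asymp\rho\)
and \(\lambda'\asymp\wh\lambda\asymp\lambda\). In particular,
\(\lambda\wh a\asymp c_0\eps\). This stage uses at most \(C\log(1/\alpha)/\rho\)
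patients.

\paragraph{Stage 2.}
Let \(\calL_n\) be the likelihood of the first \(n\) patients after Stage 1. Choose
\(\bar\theta_j\in\calG_j\) within \(5\kappa r_j\) of \(\theta\). Let
\(\theta'\in\calG_j\) have \(\dist(\theta',\theta)>r_j/2\). By Cauchy--Schwarz,
Jensen's inequality, and Lemma~\ref{lem:info},
\[
\E_\theta\Bigl\{\frac{\calL_1(\theta')}{\calL_1(\bar\theta_j)}\Bigr\}^{1/4}
\le\Aff(\theta,\theta')^{1/2}\{1+\chi^2(\theta\|\bar\theta_j)\}^{1/4}
\le e^{-(c-C\kappa^2)\rho r_j^2}\le e^{-c_3\rho r_j^2},
\]
where the last step fixes \(\kappa\). Thus
\(e^{c_3n\rho r_j^2}\{\calL_n(\theta')/\calL_n(\bar\theta_j)\}^{1/4}\) is a
nonnegative supermartingale. Ville's maximal inequality gives, for every \(y>0\),
\[
\Prb_\theta\{\calL_n(\theta')\ge\calL_n(\bar\theta_j)\text{ for some }n\ge y\}
\le e^{-c_3y\rho r_j^2}.
\]
Apply this with
\[
y=y_j=A_1\bigl\{\log|\calG_j\cap B(\theta,3r_j)|+\log(1/\alpha_j)\bigr\}
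\big/(\wh\rho\,r_j^2).
\]
Take a union bound over all \(j\) and all such \(\theta'\in B(\theta,3r_j)\). For
large \(A_1\), the total probability is at most \(\sum_j\alpha_j\le\alpha/3\). We
work outside this exceptional event.

We claim that \(\dist(\wh\theta_j,\theta)\le r_j\) at every step. This holds for
\(j=0\). If it holds for \(j\), then
\[
\bar\theta_j\in B(\wh\theta_j,2r_j)\subseteq B(\theta,3r_j)
\subseteq B(\wh\theta_j,4r_j)\subseteq B(\theta,5r_j).
\]
Hence \(n_j\ge y_j\), and every candidate farther than \(r_j/2\) from \(\theta\) has
smaller likelihood than the candidate \(\bar\theta_j\). This proves the claim for
\(j+1\). The last inclusion also gives
\(\log|\calG_j\cap B(\wh\theta_j,4r_j)|\le C+H_u(5r_j)\).

Put \(r_*=r_u(\wh a)\) and \(D=D_u(\wh a)\). If \(2r_j<r_*\), the loop ends, because
\(r_j\le\wh a\) and \(\Theta(\wh u_j,r_j)\subseteq\Theta(u,2r_j)\). Every executed
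step therefore has \(r_j\ge r_*/2\). For such a step, \(5r_j\ge r_*\),
\(r_j^{-2}\le4D/\wh a^2\), and
\[
\frac{|\log(r_j/\wh a)|}{r_j^2}
\le\frac{r_j^2/\wh a^2+\wh a^2/r_j^2}{r_j^2}\le\frac{1+16D^2}{\wh a^2}.
\]
Thus \(\rho n_j\le C\calM_\theta(\wh a)\). The steps share one sample, so Stage 2
uses at most \(C\calM_\theta(\wh a)/\rho\) patients. It ends with
\begin{equation}\label{eq:local}
\dist(\wh\theta,\theta)\le\wh r\le\wh a,\qquad
w_k\{\Theta(\wh u,\wh r)\}\le\wh a .
\end{equation}

\paragraph{Stage 3.}
Condition on the patients of the first two stages, and suppose that
\eqref{eq:local} holds. Use the slice notation with \(\mathbf e=\wh u\), so that
\(x_0=\mu(\wh t\,)\) and \(\eta_{\wh\theta}(x_0)=c_\tau\). Put
\(\Delta=\eta_\theta(x_0)-c_\tau\). Lemmas~\ref{lem:info} and~\ref{lem:slice} give
\[
\|\wt x_0\|\le C\lambda,\qquad
\|J_{\wh\theta}^{-1}\wt x_0\|\le C\lambda/\rho,\qquad
|\Delta|\le C\lambda\wh r .
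\]
Let \(\zeta=\eta_\theta(X)-\eta_{\wh\theta}(X)\). By Taylor's theorem and
\eqref{eq:envelope}, the difference \(p_\theta-p_{\wh\theta}\) is within
\(C\rho e^F\zeta^2\) of \(p_{\wh\theta}(1-p_{\wh\theta})\zeta\). The latter term
contributes exactly \(\Delta\) to \(\E\psi\). Also
\((Y-p_{\wh\theta})^2\le Y+p_{\wh\theta}\). H\"older's inequality and the moment
bounds in the proof of Lemma~\ref{lem:info} now yield
\[
|\E\psi-\Delta|\le C\lambda\wh r^{\,2}\le C\wh a,\qquad
\E\psi^2\le C\lambda^2/\rho .
\]
By Chebyshev's inequality, each block mean is within \(C\wh a\) of \(\Delta\) with
probability at least \(3/4\). For large \(A_1\), Hoeffding's inequality shows that
the median is within \(C\wh a\) of \(\Delta\) with probability at least
\(1-\alpha/3\). On this event, with \(t_1=\wh t-\Delta/b\),
\begin{equation}\label{eq:boundary}
|z_0-t_1|\le C_3\wh a,\qquad |z_0-\wh t\,|\le C\lambda\wh a\le Cc_0 .
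\end{equation}
If instead \(\wh r\le\wh a/\wh\lambda\), then \eqref{eq:boundary} already holds with
\(z_0=\wh t\), which justifies the variant for unknown \(P\).

For small \(c_0\), \eqref{eq:boundary} gives \(z_0\ge-1\),
\(1+|z_0|\asymp\lambda\), and \(\|x_0-\mu(z_0)\|\le1\). Stage 3 uses at most
\(C\lambda^2\log(1/\alpha)/(\rho\wh a^2)\) patients.

\paragraph{The undecided region.}
If \(k=\infty\), then \(w(S)\le\wh a\) by \eqref{eq:local}. If \(k<\infty\), put
\(\sigma=A_2\wh a/\sqrt{\log k}\). For large \(A_2\), Sudakov's inequality shows
that any \(k\) points of \(S\) would have width greater than \(\wh a\). Hence
\(|S|<k\), and again \(w(S)\le\wh a\).

Since \(\wh u\in S\), the seminorm \(N(y)=\sup_{v\in S}|(v-\wh u)^\top y|\) has
\(\E N(G)\le2\wh a\). It also satisfies \(N(y)\le\wh a\|y\|\). The region
\(\calU=\{|Z-z_0|\le h(X)\}\) is covered by the slab \(\{|Z-z_0|\le A_3\wh a\}\)
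together with the event of Lemma~\ref{lem:slab} for \(s_0=A_3\wh a\). Put
\(q_0=Q(Z\ge z_0)\asymp f(z_0)/\lambda\). If \(A_3\ge3C_2\), and \(c_0\) is small
relative to \(A_3\), then Lemmas~\ref{lem:slice} and~\ref{lem:slab} give
\[
Q(\calU)\le CA_3\wh af(z_0)\le CA_3c_0\,\eps q_0\le\eps q_0 .
\]
Because \(\calR\supseteq\{Z\ge z_0\}\), condition \eqref{eq:amb} holds and the rule
stops.

\paragraph{The wrong decisions.}
By \eqref{eq:local}, \(u\in\Theta(\wh u,\wh r)\). Take \(v=u\) if \(k=\infty\), and
otherwise take \(v\in S\) with \(\|u-v\|\le\sigma\). Since
\(\Delta/b=u^\top x_0-t\) and \(\wh u^\top x_0=\wh t\), we have, with
\(s=\wh u^\top x-z_0\),
\[
u^\top x-t=s+(z_0-t_1)+(v-\wh u)^\top(x-x_0)+(u-v)^\top(x-x_0).
\]
Let \(x\in\calW_\theta\). Then \(|s|>h(x)\), and the left side is zero or has sign
opposite to \(s\). If \(A_3\ge4C_3\), the second and third terms on the right are
each less than \(|s|/4\) in absolute value. Therefore
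\(|(u-v)^\top(x-x_0)|>|s|/2\).

For \(k=\infty\) this is impossible, so \(\calW_\theta=\emptyset\). For
\(k<\infty\), note that \(\sigma\le2A_2\wh a\), and apply Lemma~\ref{lem:slab} to
the seminorm \(|(u-v)^\top y|\) with \(s_0=A_3\wh a\). Choose \(A_3\) large relative
to \(A_2\), and then \(c_0\) small. Since \(k\ge\eps/(2\delta)\),
\[
Q(\calW_\theta)\le Cf(z_0)\,\wh a\,k^{-cA_3^2/A_2^2}
\le Cc_0\,\eps q_0/k\le\delta q_0/2 .
\]
Also \(Q(\calH_\theta)\ge q_0-Q(\calU)-Q(\calW_\theta)\ge q_0/2\), so the
certificate is sound.

Adding the three sample sizes gives \(\rho T\le C\calM_\theta(\wh a)\). With \(c_0\)
now fixed, \(\wh a\asymp\eps/\lambda\), and \eqref{eq:scale} completes part (a).
Parts (a) and (b) together give \eqref{eq:minimax}.\hfill\(\square\)

\subsection{Finite target sets}

We prove Proposition~\ref{prop:finite}. Let \(Q_M\) be the empirical distribution
of the target.

For part (a), run Algorithm~\ref{alg:main} for the population \(Q\), with
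\((\eps,\delta,\alpha)\) replaced by \((\eps/8,\ \alpha\eps/(16M),\ \alpha/3)\).
Issue its certificate only if \(Q_M(\calU)\le\eps Q_M(\calR)\). The sets
\(\calC^\pm\) are independent of the target sample. If they are sound for the
population, the probability that some target profile is wrongly decided is at most
\(\alpha\eps/16\). The rule is therefore valid. Soundness also gives
\(Q(\calR)\ge q/2\), and we have \(Q(\calU)\le\eps Q(\calR)/8\). By Chernoff bounds,
\[
Q_M(\calU)\le\eps Q(\calR)/2\le\eps Q_M(\calR)
\]
except with probability \(2e^{-cM\eps q}\le\alpha/3\). This proves part (a).

For part (b), consider the class consisting of all halfspaces and all disagreement
sets of at most \(k\) halfspaces. The logarithm of its growth function at \(2M\)
points is at most \(Ckd\log(2M)\). By the relative Vapnik--Chervonenkis inequalities
\cite[Theorem 5.1]{bbl}, there is an event \(E\) of probability at least \(0.95\) on
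which every set \(F\) in the class satisfies
\[
Q(F)\le2Q_M(F)+\eps q,\qquad Q_M(F)\le2Q(F)+\eps q .
\]
Suppose that a certificate is correct on the target for
\(\theta_1,\ldots,\theta_m\), where \(m\le k\) and \(\theta_1=(\gamma,b,v)\). Then
\(Q_M(\calD)\le\eps Q_M(\calR)\le2\eps Q_M(\calH_{\theta_1})\). On \(E\) it follows
that
\[
Q(\calD)\le4\eps\{2Q(\calH_{\theta_1})+\eps q\}+\eps q
\le13\eps\,Q(\calH_{\theta_1}),
\]
which is \eqref{eq:key}. Now repeat the proof of the lower bound with every event
intersected with \(E\). Each lower probability bound \(2/5\) falls by at most
\(0.05\), so it still exceeds \(1/3\). The divergences are unchanged, because the
target has the same law under every parameter. This proves part (b). For the last
assertion, take \(k=\lfloor M^{1/3}\rfloor\) in part (b), and note that
\(2M/\alpha\le2M^{4/3}\).\hfill\(\square\)

\subsection{Regularized models}

\paragraph{Proof of Corollary~\ref{cor:cone}.}
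Write \(r_*=r_u(a)\) and \(D=D_u(a)\), and let \(\Pi\) project onto \(u^\perp\). Fix
\(r\ge r_*\), and put \(\omega=r_*/(4r)\le1/4\). For \(v\in\Theta(u,r)\), the vector
\(y=u+\omega(v-u)\) lies in the cone and has \(1/2\le\|y\|\le1\). Its normalization
\(v'=y/\|y\|\) satisfies \(\|v'-u\|\le2\omega r=r_*/2\) and
\(\omega\Pi v=\|y\|\,\Pi v'\). Since \(\Pi u=0\), it follows that
\[
\omega\,w\{\Pi\Theta(u,r)\}\le w\{\Pi\Theta(u,r_*/2)\}\le a .
\]
Thus \(w\{\Theta(u,r)\}\le a/\omega+r\le5r\sqrt D\). Sudakov's inequality gives
\(H_u(r)\le CD\), so the supremum in \eqref{eq:M} is at most
\(CD^2/a^2\).\hfill\(\square\)

\paragraph{Proof of Corollary~\ref{cor:sparse}.}
The sphere is the sparse model with \(s=d\). A difference of two elements of
\(\Theta\) has sparsity, or rank, at most \(2s\). The standard width bounds for such
sets \cite{vershynin} give \(w\{\Theta(u,r)\}\le Cr\sqrt{\de}\) for all \(u\) and
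\(r\). By Sudakov's inequality and \eqref{eq:Drange},
\[
H_u(r)\le C\de,\qquad D_u(a)\le C\min(\de,\log k).
\]

For the converse, let \(u_0\) be the first coordinate vector, or the matrix with a
single unit entry in position \((1,1)\). There is a \(\frac12\)-separated set
\(\mathcal Y\) of unit vectors orthogonal to \(u_0\), of sparsity or rank at most
\(s-1\), with \(\log|\mathcal Y|\ge c\de\). In the sparse case with
\(4(s-1)\le d-1\), this is the Varshamov--Gilbert bound
\cite[Lemma 4.10]{massart}. In the remaining cases, pack the unit sphere of a linear
space of such vectors. Its dimension can be taken to be \(s-1\) for sparsity and
\((s-1)\{\max(d_1,d_2)-1\}\) for rank.

For \(r\le1\), the points \(\sqrt{1-r^2/4}\,u_0+ry/2\), \(y\in\mathcal Y\), lie in
\(\Theta(u_0,r)\) and are \(r/4\)-separated. Hence
\begin{equation}\label{eq:cap}
H_{u_0}(r)\ge c\de,\qquad
w_k\{\Theta(u_0,r)\}\ge cr\sqrt{\min(\de,\log k)} .
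\end{equation}
For \(a\le1\) this gives \(D_{u_0}(a)\ge c\min(\de,\log k)\). Substitute these
bounds in \eqref{eq:minimax}, and use
\(\log k\asymp\log(\eps/\delta)\).\hfill\(\square\)

\paragraph{Proof of Corollary~\ref{cor:lasso}.}
We have \(w(\Theta)\le R\sqrt{2\log(2d)}\), so Sudakov's inequality gives
\(H_u(r)\le CR^2\log(2d)/r^2\). For \(\delta>0\), \eqref{eq:Drange} gives
\(r_u(a)\ge a/\sqrt{2\log k}\). The first claim follows from \eqref{eq:minimax}.

For \(\delta=0\), the upper bound is inherited from the whole sphere. For the lower
bound, let \(u_0\) be the first coordinate vector. Any unit vector \(v\) with
\(\|v-u_0\|\le d^{-1/2}\) has \(\|v\|_1\le2\). Thus \(\Theta(u_0,r)\) is a full
spherical cap for \(r\le d^{-1/2}\), and its width is at least \(c_4r\sqrt d\) by
\eqref{eq:cap}. If \(a\le c_4/2\), the radius \(r=2a/(c_4\sqrt d)\) lies in this
range and gives a width greater than \(a\). Hence \(r_{u_0}(a)\le r\) and
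\(D_{u_0}(a)\ge c_4^2d/4\). Now apply \eqref{eq:minimax}.\hfill\(\square\)

\end{document}
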